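\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exm}{Example}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\pv}{{\ominus}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DTIME}{\mathrm{DTIME}}

\begin{document}
\title{A $2^{O(|\phi|)}$ Decision Procedure for the Tame Fragment of Linear Time Mu-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Liu, Duan and Tian proposed a procedure for deciding satisfiability of guarded formulas of the linear time $\mu$-calculus ($\nu$TL) in time $2^{O(|\phi|)}$. We show that it is incorrect, and we determine where its bound can be attained. We assign to every formula a number $w\le|\phi|$, its wildness, and decide satisfiability in time $(w+2)^{O(|\phi|)}$, without guardedness and for any alternation depth. For tame formulas ($w=0$), which include all aconjunctive ones, the time is $2^{O(|\phi|)}$, although equivalent nondeterministic automata can need $2^{\Omega(|\phi|\log|\phi|)}$ states. A second procedure achieves time $2^{O(|\phi|)}$ for aconjunctive formulas with past operators and bounded alternation depth. Among fragments closed under certain substitutions, only those covered by these two cases have models of length $2^{O(|\phi|)}$. No other such fragment is decidable in time $2^{O(|\phi|)}$, unless $\NSPACE(n\log n)\subseteq\DTIME(2^{\delta n\log n})$ for every $\delta>0$.
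\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{T}{he} linear time $\mu$-calculus ($\nu$TL) \cite{BKP} is Kozen's $\mu$-calculus \cite{Koz} interpreted over infinite words. Its nested fixpoints define all $\omega$-regular properties. Satisfiability and model checking are PSPACE-complete \cite{Var88}, so decision procedures are compared by the exponent in their running time.

Vardi's procedure \cite{Var88}, which admits past operators, takes time $2^{O(|\phi|^4)}$. Without past operators, tableaux and proof systems reach $2^{O(|\phi|^2\log|\phi|)}$ \cite{Kai,BEM,DHL}, and optimal complementation of parity automata \cite{CZ,SV} lowers this to $2^{O(|\phi|\log|\phi|)}$. A linear exponent, as for LTL, is known for the formulas that correspond to alternating B\"uchi automata \cite{MH}. For Kozen's aconjunctive formulas of alternation depth $d$, the constructions of \cite{HSD,NCSB} give $2^{O(d|\phi|)}$.

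Liu, Duan and Tian \cite{LDT} claimed time $2^{O(|\phi|)}$ for all guarded formulas, by a search in their Present Future form Graph (PFG). Their procedure has that running time, but it rejects a small satisfiable formula (Example~\ref{ex:wrong}). We do not recover the claim for all guarded formulas. Indeed, we prove that it would imply $\NSPACE(n\log n)\subseteq\DTIME(2^{O(n)})$. We obtain the bound for a class of formulas that we call \emph{tame}, and show that this class is as large as possible in a precise sense.

The obstacle is a single pattern: a conjunction on a cycle of a greatest fixpoint, both of whose conjuncts lead back to an enclosing least fixpoint. The \emph{wildness} $w\le|\phi|$ measures the size of the cycles affected, and tame means $w=0$. Alternation itself costs nothing. The reason is that the infinite traces of a tame formula are eventually just permuted from one position to the next, so they can be checked orbit by orbit. Our tools come from rank-based complementation, Streett emptiness tests and the Cut\&Count method. Section~\ref{sec:related} gives the credits.

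The results are the following.
\begin{itemize}
\item Satisfiability of arbitrary $\nu$TL formulas, guarded or not, is decidable in time $(w+2)^{O(|\phi|)}$ (Theorem~\ref{thm:main}). This never exceeds $2^{O(|\phi|\log|\phi|)}$. It is $2^{O(|\phi|)}$ for tame formulas, and hence for aconjunctive formulas of unbounded alternation depth.
\item With past operators, satisfiability of aconjunctive formulas is decidable in time $(d+2)^{O(|\phi|)}$ (Theorem~\ref{thm:past}).
\item Both procedures extend to model checking, with the conditions imposed on the negated property. The first is linear in the Kripke structure (Theorem~\ref{thm:mc}).
\item No translation into nondeterministic automata gives the first bound. Aconjunctive formulas can need $2^{\Omega(|\phi|\log|\phi|)}$ states, even with Muller acceptance (Theorem~\ref{thm:muller}).
\item For fragments in the sense of Definition~\ref{def:fragment}, the restrictions are necessary: tameness without past operators, and aconjunctivity and bounded depth with them. This is unconditional for the length of models, and conditional on a complexity hypothesis for time (Corollary~\ref{cor:dichotomy}).
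\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:graph} builds the graph that replaces the PFG, and Section~\ref{sec:decision} searches it. Past operators and model checking are treated in Sections~\ref{sec:past} and~\ref{sec:mc}, and lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and Semantics}
The formulas of $\nu$TL are built from $true$, $false$, literals $p,\neg p$ and variables $X$ by $\vee$, $\wedge$, $\nx$, $\mu X$ and $\nu X$. They are evaluated at the positions $0,1,\ldots$ of an infinite sequence $\mathcal K$ of truth assignments. Here $\nx$ refers to the next position, and $\mu$ and $\nu$ denote least and greatest fixpoints. \emph{Formulas with past} may also use $\pv\psi$, which holds at $i$ iff $i>0$ and $\psi$ holds at $i-1$, and a literal $\mathit{first}$, which holds only at $0$.

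Formulas are closed, no variable is bound twice, and every bound variable occurs. We put $\Diamond\psi=\mu Z.(\psi\vee\nx Z)$ and $\Box\psi=\nu Z.(\psi\wedge\nx Z)$. The size $|\phi|$ is the number of nodes of the syntax tree.

We call $\mathcal K$ a \emph{model} of $\phi$ if $\phi$ holds at $0$. (Truth at some position is expressed by $\Diamond\phi$.) A \emph{lasso} $uv^\omega$ has \emph{length} $|u|+|v|$. Time is measured on a random access machine, logarithms are binary, and paths may repeat vertices.

\subsection{Dependency Between Fixpoints}
The \emph{formula graph} is the syntax tree, directed downwards, with a \emph{back edge} from each variable occurrence to its binder. Nodes $\nx\psi$ and $\pv\psi$ are called \emph{wires}.

The \emph{loop} $C_X$ is the strongly connected component (SCC) of the binder of $X$ in the subgraph induced by the subtree of that binder. It is a $\mu$-loop or a $\nu$-loop according to the binder. The \emph{alternation depth} $d$ is the greatest length of a chain of nested loops of alternating types.

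The \emph{priority} $\Omega(X)$ of the binder of $X$ is the least natural number that is odd for $\mu$, even for $\nu$, and at least $\Omega(Y)$ for all $C_Y\subsetneq C_X$. Other nodes have priority $0$. By induction, $\Omega(X)$ is at most the length of the longest alternating chain descending from $C_X$.

\begin{Lem}\label{lem:loops}
Two loops are disjoint or nested. Every closed path lies in a loop $C_X$ whose binder it visits, and its largest priority is $\Omega(X)$.
\end{Lem}
\begin{proof}
If $C_X$ meets $C_Y$, then one binder, say that of $Y$, is in the subtree of the other. The union is strongly connected, so $C_Y\subseteq C_X$. Now take a node of least depth on a closed path. The path cannot leave the subtree of this node, so it returns by a back edge. Thus the node binds some $X$, and the path lies in $C_X$. Each binder $Y$ on it has $C_Y\subseteq C_X$.
\end{proof}

\begin{Def}
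A \emph{core} is a maximal $\mu$-loop. A \emph{fork} is a conjunction that lies in a core together with both of its children. A $\nu$-loop is \emph{wild} if it is contained in a core and contains a fork. Let $D$ be the union of the wild loops. The \emph{wildness} $w$ is the maximum of $|D\cap C|$ over all cores $C$, or $0$ if there is no core. A formula is \emph{tame} if $w=0$, and \emph{aconjunctive} \cite{Koz} if it has no fork.
\end{Def}

Note that priorities in $D$ are at most $w$.

\begin{Exm}
Aconjunctive formulas are tame. So are formulas with no $\nu$-loop inside a $\mu$-loop, among them the alternation-free ones. The formula
\[\mu X.\big((\nx X\wedge\nx\nx X)\vee\nu Y.((p\wedge\nx Y)\vee\nx X)\big)\]
is tame and belongs to neither class. The formula
\[\theta_0=\mu X.(p\vee\nu Y.(\nx X\wedge\nx Y))\]
has wildness $4$.
\end{Exm}

\subsection{Pre-models}
A \emph{slice} consists of a truth assignment to the propositions of $\phi$ (and to $\mathit{first}$, if it occurs), a set $\Gamma$ of nodes, and a choice of one child for each disjunction in $\Gamma$. Its \emph{local edges} are the edges leaving nodes of $\Gamma$, except those leaving wires and those leading to children not chosen. We require that local edges end in $\Gamma$, and that all constants and literals in $\Gamma$ are true. There are $2^{O(|\phi|)}$ slices.

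A \emph{pre-model} over $\mathcal K$ is a sequence of slices $s_0s_1\ldots$ whose assignments agree with $\mathcal K$, such that:
\begin{itemize}
\item $\Gamma_0$ contains the root;
\item $\nx\psi\in\Gamma_i$ implies $\psi\in\Gamma_{i+1}$;
\item $\pv\psi\in\Gamma_i$ implies $i>0$ and $\psi\in\Gamma_{i-1}$.
\end{itemize}
We view it as a graph with \emph{columns} $\Gamma_i\times\{i\}$. It has the local edges within each column, and an edge from each wire to its child in the appropriate adjacent column.

In any graph with priorities, an infinite path is \emph{bad} if the largest priority that it sees infinitely often is odd. We use the following standard form of the game semantics with positional strategies. It needs no guardedness.

\begin{Thm}[\cite{SE,EJ,Var98}]\label{thm:premodel}
$\mathcal K$ is a model of $\phi$ iff some pre-model over $\mathcal K$ has no bad path.
\end{Thm}

An edge is \emph{inner} if both of its ends belong to the same core. By Lemma~\ref{lem:loops}, a bad path eventually uses only inner edges. Only forks have two outgoing inner edges.

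\section{Thread Graph}\label{sec:graph}
In this section and the next, $\phi$ has no past operators.

\subsection{Marks in the PFG}
In \cite{LDT}, an edge of the PFG is marked with $X$ when the fixpoint formula of $X$ occurs in its target and was not produced by unfolding a higher greatest fixpoint. A lasso is rejected if some $\mu$-variable marks every edge of its cycle. But the marks on different edges may belong to different traces.

\begin{Exm}\label{ex:wrong}
The guarded formula $\neg p\wedge\theta_0$ has the model $\emptyset\{p\}^\omega$. Indeed, $\theta_0$ holds at all positions $i\ge1$, so $\eta=\nu Y.(\nx\theta_0\wedge\nx Y)$ holds at $0$. In the PFG, $\neg p$ forces the disjunct $\eta$, and every edge leads to $\theta_0\wedge\eta$. No variable is higher than $X$, so every edge is marked with $X$. The formula is therefore declared unsatisfiable. This refutes Theorem~4 of \cite{LDT}.
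\end{Exm}

We shall follow some traces individually, and control the others by ranks.

\subsection{Ranks}
A \emph{layered graph} has finite layers $L_0,L_1,\ldots$, and each edge leads from a layer to the next. Edges have priorities in $\{0,\ldots,2h+1\}$, and parallel edges with different priorities are allowed.

A \emph{rank} is a tuple in $\mathbb N^{h+1}$ in which only zeros follow an even entry. Suppose that the vertices have ranks. For an edge of priority $p$, let $a$ and $a'$ be the prefixes of length $h+1-\lfloor p/2\rfloor$ of the ranks of its source and target. The edge is \emph{idle} if $a=a'$ and $a$ has an even entry. It is \emph{legal} if it is idle, or $a'<a$ lexicographically, or $a=a'$ and $p$ is even. The ranking is \emph{valid} if all edges are legal and no infinite path consists of idle edges.

The next lemma adapts \cite{KV01,KV05,DJL}. What matters here is that its bounds do not depend on the size of the layers.

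\begin{Lem}\label{lem:ranks}
(i) A layered graph with a valid ranking has no bad path.

(ii) For all $k,h$ there is an explicit family $\mathfrak R(k,h)$ of $(h+2)^{O(k)}$ sets, each of at most $2k(h+1)+1$ ranks, with the following property. If a layered graph has no bad path and at most $k$ pairwise disjoint infinite paths, then it has a valid ranking into one of these sets.
\end{Lem}
\begin{proof}
(i) Suppose that the largest recurring priority $p$ of a path is odd. The rank prefix of length $h+1-\lfloor p/2\rfloor$ eventually never increases, so it becomes constant. It has an even entry, because the edges of priority $p$ are legal. Hence the whole rank is constant from then on, and all later edges are idle.

(ii) Consider first a graph in which no path has infinitely many edges of a given priority $p$. Remove \emph{parts} $0,1,2,\ldots$ in turn. An even part consists of the vertices from which the remaining graph has no infinite path. An odd part consists of those from which no edge of priority $p$ is reachable in the remaining graph.

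After an even part is removed, each remaining vertex has a remaining successor. If any vertex remains, the next odd part is nonempty, since otherwise some path would see $p$ infinitely often. This part is closed under remaining successors, so it contains an infinite path. The process thus exhausts the graph after at most $k$ odd parts. No edge leads to a later part, even parts contain no infinite path, and odd parts contain no edge of priority $p$.

Apply this with $p=2h+1$, and let the part number be the first entry of the rank. Inside each odd part, delete the edges of priority $2h$ and apply it with $p=2h-1$ to get the second entry. Continue down to $p=1$, padding with zeros after an even entry. At each stage no priority exceeds $p$, so the hypothesis of the construction holds.

An edge of priority $2j$ or $2j+1$ is still present at stage $p=2j+1$, unless its ends were earlier separated or put into the same even part. In each case it is legal. An idle edge is an edge of an even part, so no infinite path is idle.

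The odd parts, below a common root, form an ordered tree of height at most $h+1$. The odd parts that are leaves are disjoint and contain infinite paths, so there are at most $k$ of them. The shape of the tree is determined by the depths of its leaves and of the lowest common ancestors of consecutive leaves. This gives $(h+2)^{O(k)}$ shapes. A shape with $t\le k(h+1)$ odd parts determines $2t+1$ possible ranks.
\end{proof}

\subsection{Definition of the Thread Graph}
A slice is \emph{safe} if no closed path of local edges has an odd largest priority. A pre-model without bad paths has only safe slices, so we discard all others. A slice $s'$ \emph{follows} $s$ if it contains the children of the wires of $s$. A slice is \emph{reachable} if it ends a sequence of slices, each following the last, whose first member contains the root. Let $W(s)$ be the set of wires of $s$ that lie in cores. Define $\Omega'$ to be $\Omega$ on $D$, and $2w+1$ elsewhere.

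Let $s'$ follow $s$. A \emph{passage} from $x\in W(s)$ to $y\in W(s')$ is a path of inner local edges of $s'$, possibly of length zero, from the child of $x$ to $y$. We write
\begin{itemize}
\item $x\xrightarrow{p}y$ if some passage has largest $\Omega'$-value $p$;
\item $x\xRightarrow{p}y$ if some passage without forks has largest $\Omega$-value $p$.
\end{itemize}
Both relations are computable in polynomial time. In the second case, the passage is the only way in which an inner path can continue from $x$. Thus $y$ and $p$ are unique.

\begin{Def}
A node of the \emph{thread graph} $H_\phi$ is a tuple $(s,E,R,\rho,O)$, where:
\begin{itemize}
\item $s$ is a reachable slice, and $E,O\subseteq W(s)$ are disjoint;
\item $R$ selects a set $R_C\in\mathfrak R(|D\cap C|,w)$ for each core $C$;
\item $\rho$ gives each $x\in W(s)\setminus E$ a rank in $R_C$, where $C$ is the core of $x$.
\end{itemize}
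There is an edge to $(s',E',R,\rho',O')$ if $s'$ follows $s$ and:
\begin{enumerate}
\item each $x\in E$ has $x\xRightarrow{p}y$ for some $p$ and $y$, and $x\mapsto y$ is a bijection from $E$ to $E'$;
\item each $x\xrightarrow{p}y$ with $x\notin E$ and $y\notin E'$ is legal;
\item if $O=\emptyset$, then $O'=W(s')\setminus E'$; otherwise $O'$ consists of the $y\notin E'$ reached by an idle $x\xrightarrow{p}y$ with $x\in O$.
\end{enumerate}
Nodes with $O=\emptyset$ are \emph{breakpoints}.
\end{Def}

Along a path of $H_\phi$, each element of the first set $E$ is carried forward by the bijections and sees the priorities $p$ of condition 1. We call its trajectory a \emph{thread}. Nodes store nothing about the priorities seen by threads.

\subsection{Size of the Thread Graph}
Cores are disjoint, so there are $(w+2)^{O(|\phi|)}$ choices of $R$. For each, there are at most $(2w(w+1)+1)^{|\phi|}$ choices of $\rho$. Testing all pairs of nodes gives the following.

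\begin{Cor}\label{cor:size}
$H_\phi$ has size $(w+2)^{O(|\phi|)}$ and can be constructed within that time.
\end{Cor}

\section{Decision Procedure Based on the Thread Graph}\label{sec:decision}

\subsection{Fair Paths}
\begin{Def}
An infinite path of $H_\phi$, starting at any node, is \emph{fair} if it visits breakpoints infinitely often and none of its threads is bad.
\end{Def}

\begin{Thm}\label{thm:fair}
A pre-model of safe slices has no bad path iff some suffix of it is the slice sequence of a fair path. In particular, $\phi$ is satisfiable iff $H_\phi$ has a fair path.
\end{Thm}
\begin{proof}
Given sets $E_i\subseteq W(s_i)$ for $i\ge i_0$, let $G$ be the layered graph with layers $W(s_i)\setminus E_i$ and edges $\xrightarrow{p}$.

($\Leftarrow$) An infinite idle path of $G$ would enter $O$ after the next breakpoint and never leave it. So the ranking of $G$ is valid, and $G$ has no bad path.

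Suppose that the pre-model has a bad path. By safety it does not stay in one column. Hence it eventually runs through wires $x_i\in W(s_i)$ joined by passages. If $x_i\in E_i$ for some such $i$, the path follows a thread from there on, which contradicts fairness. Otherwise it gives a path of $G$. That path is not bad, so it sees $2w+1$ only finitely often. The original path therefore eventually stays in $D$, where $\Omega'=\Omega$, and is not bad either.

($\Rightarrow$) Call a path of inner edges a \emph{ray} if it visits infinitely many columns and no fork. Two rays that meet coincide from then on. Each ray passes a wire in every sufficiently late column, so at most $|\phi|$ rays are pairwise disjoint. Take a maximal family of disjoint rays, and a column $i_0$ beyond their starting points. For $i\ge i_0$, let $E_i$ be the set of their wires in column $i$. Then condition 1 holds, and no thread is bad.

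An infinite path of $G$ in a core $C$ expands to a path of the pre-model, which is not bad. By Lemma~\ref{lem:loops}, it eventually stays in a $\nu$-loop contained in $C$. If that loop had no fork, a tail of the path would be a ray. By maximality this ray would merge with a chosen one and enter the sets $E_i$, which $G$ omits. So the loop is wild, and the path eventually stays in $D\cap C$.

Consequently the part of $G$ in $C$ has no bad path and at most $|D\cap C|$ disjoint infinite paths. Lemma~\ref{lem:ranks} supplies $R_C$ and the ranks. Start with $O=\emptyset$ and continue by condition 3. If $O$ were eventually never empty, K\"onig's lemma would give an infinite idle path.

The last assertion follows from Theorem~\ref{thm:premodel}, as all slices of $H_\phi$ are reachable.
\end{proof}

\subsection{Searching for a Fair Path}
Fairness is a conjunction of up to $|\phi|$ parity conditions, and the wire to which each condition applies depends on the whole history. Nevertheless, it can be tested in time polynomial in the size of $H_\phi$.

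Let $H$ be a subgraph of $H_\phi$ in which every edge lies inside an SCC. Write $E_v$ for the set $E$ of a node $v$. The \emph{cover} of $H$ has vertices $(v,x)$ with $x\in E_v$. For each edge $u\to v$ of $H$ and each $x\xRightarrow{p}y$ with $x\in E_u$, it has an edge $(u,x)\to(v,y)$ of priority $p$, called a \emph{lift} of $u\to v$. An \emph{orbit} is a weakly connected component $Q$ of the cover that has an edge. Let $\tp(Q)$ be its largest priority.

\begin{Lem}\label{lem:orbit}
Every orbit is strongly connected. It lies above one SCC of $H$, and has a vertex above each node of that SCC.
\end{Lem}
\begin{proof}
Extend an edge $u\to v$ to a closed path. This path permutes $E_u$, so some power of it acts as the identity. Hence every lift of the edge lies on a closed path. The second assertion holds because a path of $H$ can be lifted from any vertex above its first node.
\end{proof}

\begin{algorithm}[h]
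\caption{ThreadSAT($\phi$)}
\begin{algorithmic}[1]
\STATE $H:=H_\phi$
\REPEAT
\STATE delete all edges between different SCCs of $H$
\STATE compute the orbits of $H$
\STATE for every orbit $Q$ with $\tp(Q)$ odd, delete all edges of $H$ that have a lift of priority $\tp(Q)$ in $Q$
\UNTIL{Line 5 deletes nothing}
\RETURN whether some edge of $H$ starts at a breakpoint
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{lem:correct}
ThreadSAT answers yes iff $H_\phi$ has a fair path. In that case a fair path is obtained by repeating a closed path of length $O(|\phi|^2N)$, where $N$ is the number of nodes of $H_\phi$.
\end{Lem}
\begin{proof}
Fix a fair path. We show by induction on the deletions that it uses every deleted edge only finitely often. For Line 3, a path that eventually stays in $H$ eventually stays in one SCC.

For Line 5, let $u\to v$ have a lift from $(u,x)$ of odd priority $\tp(Q)$, and suppose that the path uses this edge infinitely often. Since the maps between the sets $E$ are bijections, some thread is at $x$ on each occasion. There are finitely many threads, so one of them uses the lift infinitely often. This thread eventually stays in $Q$, and hence is bad, a contradiction. So a tail of the fair path survives, and the answer is yes.

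Conversely, let a surviving edge start at a breakpoint $v$. All orbits now have even tops. Begin with a nonempty closed path $\gamma$ at $v$ of length at most $N$. For each $x\in E_v$ in turn, let $y$ be the image of $x$ under the current $\gamma$. By Lemma~\ref{lem:orbit}, there is a closed path at $(v,y)$, of length at most $2|\phi|N$, through an edge of top priority in its orbit. Append its projection to $\gamma$.

In the end, a thread that starts $\gamma$ at any element of $E_v$ sees the top priority of its orbit, and it never sees a larger one. This holds in every period of $\gamma^\omega$, so $\gamma^\omega$ is fair.
\end{proof}

\subsection{Complexity Issues}
\begin{Lem}\label{lem:rounds}
The loop of ThreadSAT runs at most $|\phi|^2+2$ times.
\end{Lem}
\begin{proof}
Suppose that Line 5 deletes an edge with source $v$ in round $t$. An SCC that loses no edge in some round never changes again. So the SCC of $v$ loses an edge in each of the rounds $1,\ldots,t$.

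In each such round, add up the tops of the orbits of $(v,x)$ over all $x\in E_v$. The sum lies between $0$ and $|\phi|^2$, and no term increases from one round to the next. Some orbit above the SCC loses all its edges of top priority. By Lemma~\ref{lem:orbit} it contains some $(v,x)$, so one term decreases. Thus $t\le|\phi|^2+1$.
\end{proof}

\begin{Thm}\label{thm:main}
Satisfiability of a $\nu$TL formula $\phi$ of wildness $w$ is decidable in time $(w+2)^{O(|\phi|)}$. If $\phi$ is satisfiable, a lasso model is found within that time. For tame formulas the bound is $2^{O(|\phi|)}$, whatever the alternation depth and whether or not they are guarded.
\end{Thm}
\begin{proof}
A round takes time $O(|\phi|)$ times the size of $H_\phi$. Combine Corollary~\ref{cor:size}, Theorem~\ref{thm:fair} and Lemmas~\ref{lem:correct} and~\ref{lem:rounds}. For the model, prefix $\gamma^\omega$ by a shortest sequence of slices that reaches its first slice.
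\end{proof}

\section{Decision Procedure for Past Operators}\label{sec:past}
Now let $\phi$ be an aconjunctive formula with past, of alternation depth $d$. Every vertex of a pre-model has at most one outgoing inner edge. The new difficulty is that cycles can span many columns.

\subsection{Annotated Pre-models}
An \emph{annotation} of a pre-model consists of a map $\lambda$ from vertices to $\{0,\ldots,d\}$, a set of columns called \emph{breakpoints}, and a set $O$ of vertices outside these columns. An inner edge is \emph{live} unless, at its source, $\lambda$ and $\Omega$ are equal and even. We require:
\begin{enumerate}
\item $\lambda\ge\Omega$, and $\lambda$ does not increase along inner edges;
\item a live edge from a breakpoint column to the next column ends in $O$;
\item a live edge from $O$ ends in $O$, unless it leads backwards into a breakpoint column.
\end{enumerate}

\begin{Lem}\label{lem:annot}
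In an annotation, no live path leads from a breakpoint to a later one. A pre-model has no bad path iff it has an annotation with infinitely many breakpoints and no live cycle.
\end{Lem}
\begin{proof}
Let a live path lead from a breakpoint $i$ to the next one, $j$. Consider its last visit to $i$ before its first visit to $j$. By conditions 2 and 3, all subsequent vertices up to that visit to $j$ are in $O$. But $O$ misses column $j$. This proves the first assertion.

Suppose that an annotation as stated exists. An infinite live path would repeat no vertex, and so would pass two breakpoints in increasing order. Hence there is none. On an infinite inner path, $\lambda$ is eventually a constant that bounds all later priorities. Infinitely many edges of the path are not live, so this constant is even and is attained infinitely often. The path is not bad.

Conversely, suppose that there is no bad path. Let $\lambda$ be the largest priority reachable from a vertex by inner edges, its own included. On an infinite inner path, $\lambda$ eventually equals the largest recurring priority, which is even. So there is no infinite live path, and in particular no live cycle.

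Make $0$ a breakpoint. Given a breakpoint $i$, only finitely many vertices are reachable from column $i$ by live edges. Choose the next breakpoint $j>i$ beyond all of them, and put those strictly between $i$ and $j$ into $O$.
\end{proof}

Each requirement on a pre-model and its annotation concerns one column or two adjacent ones. Annotated pre-models are therefore the infinite paths, from certain initial nodes, of a graph $P_\phi$ with $(d+2)^{O(|\phi|)}$ nodes. Its nodes are annotated columns. We write finite paths as words over the nodes, and call such a path \emph{acyclic} if its columns contain no live cycle.

\begin{Lem}\label{lem:lasso}
$\phi$ is satisfiable iff $P_\phi$ has a path $uv$ from an initial node such that $u$ and $v$ are nonempty and end in the same breakpoint node, and $uvv$ is acyclic. In that case $uv^\omega$ gives a model.
\end{Lem}
\begin{proof}
By Lemma~\ref{lem:annot}, a live cycle in $uv^\omega$ meets at most one breakpoint. So it lies within $uv$ or within a factor $vv$. This proves sufficiency.

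For necessity, take an annotation as in Lemma~\ref{lem:annot}. To each prefix attach its last node, and the relation that tells which vertices of its last column are joined by a live path inside the prefix. Two prefixes $u$ and $uv$ that end in breakpoints have the same data.

A live cycle in $uvv$ must visit the last $v$, as $uv$ is acyclic. Its maximal pieces inside $uv$ start and end in the last column of $uv$. Replace them by paths inside $u$ with the same ends. This gives a closed live path in $uv$, a contradiction.
\end{proof}

\subsection{Counting Cycles Modulo Two}
There can be $2^{\Omega(|\phi|\log|\phi|)}$ relations in the last proof. Linear algebra lets us avoid enumerating them.

\begin{Lem}\label{lem:matrix}
For each node $q$ of $P_\phi$ one can compute, in time $2^{O(|\phi|)}$, a matrix $A(q)$ over $\mathbb F_2$, indexed by sets of wires, with the following property. A path $z=q_0\ldots q_k$ is acyclic iff the product $A(z)=A(q_0)\cdots A(q_k)$ satisfies $A(z)[\emptyset,\emptyset]=1$.
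\end{Lem}
\begin{proof}
Call a set of live edges within $z$ \emph{balanced} if it has equal in-degree and out-degree at every vertex. Out-degrees are at most one. So the simple live cycles are disjoint, and the balanced sets are exactly their unions. With $c$ such cycles there are $2^c$ balanced sets, an odd number iff $c=0$.

Name each edge between adjacent columns by its source wire. Sets $L$ and $L'$ of wires then describe edges on the left and on the right of a column $q$. Put $A(q)[L,L']=0$ if one of these edges has its source on the side of $q$ and is absent or not live, or has its target on the side of $q$ and that target is absent. Otherwise let the entry be the number, modulo two, of sets of live local edges that, together with $L$ and $L'$, balance every vertex of $q$. Expanding the product counts the balanced sets of $z$.
\end{proof}

\subsection{Complexity Issues}
\begin{Thm}\label{thm:past}
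Satisfiability of an aconjunctive formula $\phi$ with past, of alternation depth $d$, is decidable in time $(d+2)^{O(|\phi|)}$. If $\phi$ is satisfiable, a lasso model is found within that time.
\end{Thm}
\begin{proof}
We use the basis search of \cite{Tze}. Suppose that each of the $N$ nodes of $P_\phi$ carries a square matrix with $e$ entries. Search breadth first from a set of start nodes. Keep a path only if its product lies outside the span of the products already kept for the same last node, and extend only kept paths. At most $Ne$ paths are kept, each of length at most $Ne$. By induction on length, the product of every path from a start node is in the span of the kept products for its last node.

Run this search with the matrices $A$ from the initial nodes. For each breakpoint node $q$, run it also with the matrices $A\otimes A$ from the successors of $q$. For paths $u$ and $v$ of these two kinds that end in $q$, the value
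\[\big(A(u)A(v)A(v)\big)[\emptyset,\emptyset]\]
is bilinear in $A(u)$ and $A(v)\otimes A(v)$. So it is nonzero for some pair iff it is nonzero for a pair of kept paths. By Lemmas~\ref{lem:lasso} and~\ref{lem:matrix}, testing the kept pairs decides satisfiability and finds a model. The time is polynomial in $N$ and $2^{|\phi|}$.
\end{proof}

\section{Model Checking}\label{sec:mc}
Let $M$ be a Kripke structure with $|M|$ states and transitions. We write $M\models\psi$ if the labels of every infinite path from the initial state form a model of $\psi$. The negation of $\psi$ has a positive form $\phi$ of size $O(|\psi|)$.

\begin{Thm}\label{thm:mc}
If $\phi$ has no past operators and has wildness $w$, then $M\models\psi$ is decidable in time $|M|\cdot(w+2)^{O(|\psi|)}$. If $\phi$ is aconjunctive with past, the time is $|M|^{O(1)}\cdot(d+2)^{O(|\psi|)}$. If $M\not\models\psi$, a counterexample is found within the same time.
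\end{Thm}
\begin{proof}
Pair each slice with a state whose label agrees with its assignment. Require the first state to be initial, and consecutive states to be joined by a transition. The proofs above then apply to pre-models over paths of $M$. The sizes of $H_\phi$ and $P_\phi$ grow by a factor of at most $|M|$, and the bound in Lemma~\ref{lem:rounds} does not depend on $M$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Automata for Tame Formulas}
Whether a lasso of the PFG is accepted depends only on the set of edges of its cycle. No such condition describes the models of every tame formula on a graph with $2^{O(|\phi|)}$ nodes.

\begin{Thm}\label{thm:muller}
For $m\ge2$ there is a guarded aconjunctive $\nu$TL formula of size $O(m)$ with the following property. Every nondeterministic automaton for its models, whose acceptance depends only on the set of transitions used infinitely often, has at least $m!$ states.
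\end{Thm}
\begin{proof}
Take $\Box\,\nu X_{2m}.\mu X_{2m-1}\cdots\mu X_1.\nu X_0.\nx^{m-1}\beta$, where
\[\beta=(l\wedge X_0)\vee(r\wedge\nx\nx X_0)\vee\bigvee_{j=0}^{2m}(p_j\wedge\nx X_j).\]
Consider words with one true proposition per position, which consist of $m-1$ fixed letters followed by blocks of length $m$. A trace moves from $\beta$ to $\beta$ by $m-1$ positions on $l$, by $m+1$ on $r$, and by $m$ on $p_j$. It sees priority $j$ in the last case, and $0$ otherwise.

Regard the traces as $m$ tokens, one in each place of a block. The block $p_0^{i-1}\,r\,l\,p_0^{m-i-1}$ swaps places $i$ and $i+1$. The blocks $\mathit{odd}=p_1p_3\ldots p_{2m-1}$ and $\mathit{even}=p_2p_4\ldots p_{2m}$ move no token. A word made of these blocks is a model iff no token follows a bad path.

For each permutation $\pi$, let $u_\pi$ be a sequence of swaps that realizes it. Put $z=\mathit{odd}\cdot\prod_\pi u_\pi u_{\pi^{-1}}$. Suppose that the automaton has $N<m!$ states. It accepts the word with blocks $(\mathit{even}\cdot z^N)^\omega$, since token $j$ has largest priority $2j$.

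In an accepting run, each factor $z^N$ contains a closed path that reads a positive power of $z$. One such path $\gamma$ occurs infinitely often. In its first $z$, the states after $u_\pi$ and after $u_{\pi'}$ coincide for some $\pi\ne\pi'$. Removing the part between them gives a closed path $\gamma'$. It starts with $\mathit{odd}$, contains no $\mathit{even}$, and realizes a permutation $\tau$ of order $o\ge2$.

Insert $(\gamma')^o$ before each of these occurrences of $\gamma$. The recurring transitions are unchanged, so the new word is accepted. Every token is still in its original place at each $\mathit{even}$. But a token $j$ with $\tau(j)>j$ now sees $2\tau(j)-1>2j$ infinitely often. So the word is not a model.
\end{proof}

\subsection{Fragments}
\begin{Def}\label{def:fragment}
An \emph{instance} of a formula is obtained as follows. Erase all operators $\nx$ and $\pv$. Replace each constant or literal by a fresh proposition $q$. Replace each occurrence of a variable $X$ by
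\[q\vee\bigvee_{k\in K}(q_k\wedge\nx^kX),\]
with fresh propositions and a finite nonempty set $K\subset\mathbb Z\setminus\{0\}$ that may depend on the occurrence. Here $\nx^{-k}$ means $\pv^k$. In a \emph{future instance} all $k$ are positive.

A class of $\nu$TL formulas is a \emph{fragment} if it contains $\chi\wedge\Box\theta'$ for every future instance $\theta'$ of a member and every LTL formula $\chi$ over $\nx,\Diamond,\Box$. A class of formulas with past is a \emph{two-way fragment} if this holds for all instances.
\end{Def}

Instances preserve forks and the nesting of loops. Thus the guarded, the tame and the aconjunctive formulas form fragments, as do those of alternation depth at most $d$, for $d\ge1$. A positive bound on the wildness does not define a fragment, since instances enlarge loops.

\begin{Thm}\label{thm:hard}
Let $\mathcal F$ be
\begin{itemize}
\item[(A)] a fragment with a member that is not tame, or
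\item[(B)] a two-way fragment with a member that has a fork, or
\item[(C)] a two-way fragment of unbounded alternation depth.
\end{itemize}
Let $\varepsilon>0$. Every language in $\NSPACE(n\log n)$ reduces in polynomial time to satisfiability in $\mathcal F$. Inputs of length $n$ give formulas of size $O(n)$ in cases (A) and (B), and of size at most $\varepsilon n\log n+O(n)$ in case (C). Moreover, $\mathcal F$ has satisfiable formulas of these sizes with no lasso model shorter than $2^{n\log n}$.
\end{Thm}

The proof occupies the rest of this section. We first let an instance test a graph for bad paths, and then use that graph as a memory.

\subsection{Diagrams}
Fix $\theta\in\mathcal F$ and erase its operators $\nx$ and $\pv$. A \emph{hub} is a conjunction or binder $c$ together with closed paths $\Pi_0,\ldots,\Pi_g$ at $c$, whose largest priorities $p_0,\ldots,p_g$ satisfy $p_0\le p_j$. It is \emph{branching} if $c$ is a conjunction, $\Pi_0$ starts with one child, and the other paths start with the other child.

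A \emph{diagram} has vertices $(i,t)$, with \emph{lanes} $1\le i\le m$ and \emph{rows} $t\in\mathbb N$. The first $m'$ lanes are \emph{forward} and the others \emph{backward}. Each row $t$ has an \emph{instruction}. It may \emph{cut} one lane, and it may add one \emph{cross edge} $(i,t)\to(i',t+1)$ with one of the priorities $p_1,\ldots,p_g$. If the hub is not branching, such an edge is allowed only when lane $i$ is cut.

Each vertex $(i,t)$ whose lane is not cut in row $t$ has a \emph{straight edge} of priority $p_0$. It leads to $(i,t+1)$ in a forward lane, and to $(i,t-1)$, if $t>0$, in a backward lane.

\begin{Lem}\label{lem:diagram}
Fix a hub, and let $b$ be the number of back edges on $\Pi_0$, counted with multiplicity. For large $m$ and any $m'\le m$, one can construct in time $m^{O(1)}$ an instance $\theta_m$ of size $4(b+2)m+O(1)$, or less, and an LTL formula $\chi_m$ of size $(\log m)^{O(1)}$, such that:
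\begin{itemize}
\item[(i)] $\theta_m$ is a future instance if $m'=m$;
\item[(ii)] each model of $\chi_m$ is divided into marked rows, each holding an instruction in designated propositions, and every sequence of instructions occurs;
\item[(iii)] a model of $\chi_m$ satisfies $\Box\theta_m$ iff its diagram has no bad path.
\end{itemize}
\end{Lem}
\begin{proof}
\emph{Layout.} A row consists of $2m$ cells. A cell has $b$ main positions followed by two spare positions, numbered $0$ and $1$. So a row has $\Lambda=2m(b+2)$ positions. The vertex $(i,t)$ is represented by the node $c$ at the first position of cell $i$ in row $t$.

Each edge is represented by a closed path at $c$, whose variable occurrences we \emph{place} on positions. A placed occurrence \emph{jumps} to the position of the next one, and the last jumps to the position of the target vertex.

A straight edge uses $\Pi_0$, placed on the main positions of its source cell. Its jumps are $1$, except for the last, which is $\pm\Lambda-b+1$.

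A cross edge of priority $p_j$ from row $t$ uses $\Pi_j\Pi_0^e$. The first occurrence goes on the position of the source. The others go on spare position $t\bmod2$ of the successive cells strictly between source and target, with $e$ as large as fits. There are at least $m$ such cells, so $\Pi_j$ fits. Fewer than $b$ cells remain unused, so all these jumps lie in $K_0=\{1,\ldots,(b+2)^2\}$.

Cross edges from rows of equal parity do not overlap. So two occurrences share a position only at the source of a cross edge whose lane is not cut. They then lie below different children of the conjunction $c$.

\emph{Instance.} Use $K=K_0$ for every occurrence. For the last occurrence on $\Pi_0$, add $\Lambda-b+1$, and also $-\Lambda-b+1$ if $m'<m$. The size is at most $2\Lambda+O(1)$.

At each position, assign the propositions as follows. An occurrence placed there with jump $k$ has only its $q_k$ true. Every other leaf of $\theta$ has all its $q_k$ false. Its $q$ is true iff nothing is placed there, or its lowest ancestor above a placed occurrence is a conjunction.

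Thus a subtree that branches off the routes to the placed occurrences has only true leaves if it hangs from a conjunction, and only false leaves if it hangs from a disjunction. A pre-model cannot enter a subtree of the second kind. In one of the first kind it can end all paths at once. All remaining choices are forced, and lead to the placed occurrences. After a jump, a path arrives at a binder above all occurrences placed at the new position.

The operator $\Box$ starts $\theta_m$ at every position, and the path that stays in the loop of $\Box$ is not bad. Up to finite prefixes, the other forced infinite paths are exactly the representations of infinite paths of the diagram. Each represented edge has the right largest priority. Theorem~\ref{thm:premodel} gives (iii).

\emph{The formula $\chi_m$.} It maintains the position in the row in binary, the parity of the row, a flag for row $0$, and the current and previous instructions. These $O(\log m)$ bits determine the assignment above by elementary arithmetic, and hence by a circuit of size $(\log m)^{O(1)}$. With one proposition per gate, all this is expressed by an initial condition and a condition under $\Box$ on consecutive positions.
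\end{proof}

\subsection{Registers}
Consider $k$ registers with values in $\{0,\ldots,r-1\}$. A \emph{schedule} is an infinite sequence of operations in which each register is alternately written and read, infinitely often, beginning with a write. A read claims a value. It is \emph{excessive} if the claim is larger than the value last written.

\begin{Lem}\label{lem:reg}
In each case of Theorem~\ref{thm:hard}, there are a hub and a translation of operations into finite sequences of instructions with the following property. Translate a schedule, inserting finitely many empty instructions between any two instructions, and at least one between operations. If no read is excessive, the diagram has no bad path. If infinitely many are excessive, it has one.

In cases (A) and (B), the hub is fixed and $m=k+r$. In case (A) all lanes are forward. In case (C), the hub depends on $r$, and $b=1$ and $m=2k$.
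\end{Lem}
\begin{proof}
\emph{Cases (A) and (B).} Let $c$ be a fork in a core $C_X$. In case (A), choose it in a wild loop $C_Y$, and let $\Pi_0$ run in $C_Y$ through the binder of $Y$. In case (B), let $\Pi_0$ run in $C_X$ through the binder of $X$. In both cases, $\Pi_1$ starts with the other child and runs in $C_X$ through the binder of $X$. This hub is branching. In case (A), a path is bad iff it has infinitely many cross edges. In case (B), every infinite path is bad.

Each register has a forward lane. There are also lanes $z_0,\ldots,z_{r-1}$, which are never cut. They are forward in case (A) and backward in case (B). Writing $a$ adds a cross edge from $z_a$ to the register. Reading $a'$ adds, in successive instructions, cross edges from the register to all $z_j$ with $j<a'$, and then cuts the register.

Suppose that no read is excessive. Then each excursion from a lane $z_a$ through a register returns to a smaller index. So every path has finitely many cross edges, which settles case (A). In case (B), no infinite path stays in one lane, since the $z_a$ end at row $0$ and the registers are cut infinitely often.

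An excessive read gives an excursion from some $z_a$ to a later row of $z_a$. In case (B) this closes a cycle. In case (A), infinitely many excessive reads give such excursions for the same $a$ that start arbitrarily late. They can be chained into a bad path.

\emph{Case (C).} A member of depth at least $2r+2$ has loops $C_{X_0}\subset\cdots\subset C_{X_{2r}}$, with $X_j$ a $\mu$-variable exactly for odd $j$. Let $c$ be the binder of $X_0$. Let $\Pi_0$ descend to an occurrence of $X_0$ and return. For $j\ge1$, let $\Pi_j$ run in $C_{X_j}$ through the binder of $X_j$. Then $p_0<\cdots<p_{2r}$, and $p_j$ has the parity of $j$.

Each register has a forward and a backward lane. Writing $a$ cuts the backward lane and crosses from it to the forward lane with priority $p_{2a+2}$. Reading $a'$ cuts the forward lane and crosses from it to the backward lane with priority $p_{2a'+1}$. Each write forms a cycle with the next read of its register, and every infinite path ends in such a cycle. The largest priority of the cycle is odd iff $a'>a$.
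\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let a nondeterministic machine $T$ accept the language with a binary work tape of length $S=O(n\log n)$. Let $r$ be a power of two, and divide the tape into words of $\log r$ bits. A word with value $a$ is stored as $a$ and $r-1-a$ in two registers. Thus $k=2\lceil S/\log r\rceil$.

A nondeterministic \emph{controller} holds the input, the parameters $k$ and $r$, and the state and head positions of $T$. It works in rounds. A round first writes the blank tape into the registers, and then simulates $T$. To access a word, the controller guesses its value $a'$, reads $a'$ and $r-1-a'$, and writes the updated pair. If $T$ accepts, the controller reads all pairs once more, passes through a state $\mathit{done}$, and starts the next round. It emits the instructions of Lemma~\ref{lem:reg} for these operations, and the empty instruction in all other steps. For $r=O(n)$ it needs $O(n)$ tape cells.

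Describe the controller's configuration with $O(1)$ propositions per cell, and let it make one step per row. Each cell needs one constraint of constant size. So an LTL formula $\chi$ of size $O(n)$ expresses that the controller runs correctly from its initial configuration, that the rows hold the instructions it emits, and $\Box\Diamond\mathit{done}$. The reduction outputs $(\chi\wedge\chi_m)\wedge\Box\theta_m$, which lies in $\mathcal F$.

If $T$ accepts, repeating an accepting computation with correct guesses gives a model, by Lemmas~\ref{lem:diagram} and~\ref{lem:reg}. Conversely, a model describes a schedule with finitely many excessive reads. In every sufficiently late round, each guess satisfies $a'\le a$ and $r-1-a'\le r-1-a$. So all guesses in that round are correct, and $T$ accepts.

In cases (A) and (B), take $r=2^{\lceil\log n\rceil}$, so that $m=O(n)$. In case (C), the size is at most $12m+O(n)=48S/\log r+O(n)$, and a large constant $r$ suffices.

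Finally, let $T$ count for at least $2^{n\log n}$ steps and then accept. In a lasso model the state $\mathit{done}$ is entered in every period, so late rounds are no longer than the period. These rounds simulate $T$ correctly. Hence the period is at least $2^{n\log n}$.
\end{proof}

Let (H) be the hypothesis that, for some $\delta>0$,
\[\NSPACE(n\log n)\not\subseteq\DTIME(2^{\delta n\log n}).\]
Some hypothesis is needed for a bound on time, since satisfiability is in PSPACE.

\begin{Cor}\label{cor:dichotomy}
The satisfiable members of a fragment have lasso models of length $2^{O(|\phi|)}$ iff all members are tame. For a two-way fragment this holds iff all members are aconjunctive and their alternation depth is bounded. Under (H), the same conditions characterize decidability of satisfiability in time $2^{O(|\phi|)}$.

In particular, time $2^{O(|\phi|)}$ for all guarded $\nu$TL formulas would imply $\NSPACE(n\log n)\subseteq\DTIME(2^{O(n)})$.
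\end{Cor}
\begin{proof}
The conditions suffice by Theorems~\ref{thm:main} and~\ref{thm:past}. To exclude a bound $2^{c|\phi|}$, apply Theorem~\ref{thm:hard} with $c\varepsilon<\min(1,\delta)$, where $\delta=1$ for the assertion on models. The guarded formulas contain $\theta_0$, so they fall under case (A).
\end{proof}

\section{Related Work}\label{sec:related}
Pre-models go back to Streett and Emerson \cite{SE}. The aim of deciding $\nu$TL directly on a graph of sets of subformulas is taken from Liu, Duan and Tian \cite{LDT}. Friedmann and Lange \cite{FL} treat unguarded formulas in the modal setting.

The closest work on aconjunctive formulas is that of Hausmann, Schr\"oder and Deifel \cite{HSD}; see also the survey \cite{HP}. They recognize bad branches by a limit-deterministic B\"uchi automaton with $O(d|\phi|)$ states. On words it can be complemented with the construction of Blahoudek et al.\ \cite{NCSB}. Similar constructions exist for elevator automata \cite{HLL}, whose components are restricted in a way that resembles tameness. Alexaj et al.\ \cite{Ale} extend them to Emerson--Lei acceptance, with bounds that depend on the acceptance condition. All these methods produce an automaton for the models. By Theorem~\ref{thm:muller}, that automaton cannot have $2^{O(|\phi|)}$ states when alternation is unbounded.

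ThreadSAT follows the pattern of the Emerson--Lei test for strong fairness \cite{EL}, which repeatedly decomposes and prunes a graph. The new step is to isolate traces that are permuted bijectively and to prune by their orbits. Breakpoints are due to Miyano and Hayashi \cite{MH}. The ranks in Lemma~\ref{lem:ranks} are those of Kupferman and Vardi \cite{KV01,KV05}, and the use of trees with few leaves follows \cite{CZ,DJL}.

Past operators are usually handled by eliminating alternation from two-way automata \cite{Var88,Var98,DK}. Our two-way breakpoints are in the style of Dax and Klaedtke \cite{DK}. Already on finite words, the general translation costs $2^{\Theta(n\log n)}$ states \cite{GO}. Lemma~\ref{lem:matrix} borrows cancellation modulo two from Cut\&Count \cite{CC}. Keeping only a basis of partial solutions is the idea of the rank-based approach \cite{BCKN} and of Tzeng's algorithm \cite{Tze}.

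The lower bounds use the observation of Michel \cite{Mic}, and of Geffert and Okhotin \cite{GO} in the two-way case, that the absence of bad paths can enforce a hidden linear order. Describing a machine in LTL is standard \cite{SC}. Lemma~\ref{lem:diagram} lets us carry out these ideas inside any one offending formula.

\section{Conclusion}\label{sec:conclusion}
The bound $2^{O(|\phi|)}$ proposed in \cite{LDT} holds for tame formulas, with no assumption on guardedness or alternation. For other formulas, our bound grows with the wildness to $(w+2)^{O(|\phi|)}$. With past operators, $2^{O(|\phi|)}$ holds for aconjunctive formulas of bounded alternation depth. Among fragments in the sense of Definition~\ref{def:fragment}, these classes cannot be enlarged, unconditionally for the length of models and under (H) for time.

Both procedures use exponential space, and we have neither optimized their constants nor implemented them. It remains open whether the dependence on $w$ is optimal when $w$ grows much more slowly than $|\phi|$.

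\end{document}
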